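# Estimating Average Causal Effects in Confounded Additive Noise Models without Smoothness

Claude

*Autonomous unpublished manuscript*

## Abstract

In a confounded additive noise model (ANM), each variable is a function of its parents plus noise, and the noise terms are jointly Gaussian. Elahi, Ghasemi and Kocaoglu showed that a few intervention targets identify the average causal effect (ACE) of every subset of treatments. Their formula uses each mechanism at a continuum of inputs, which no finite experiment can supply. We ask how many experimental units one ACE costs. We show that, with adaptively chosen doses, the same targets produce an exact draw of the treatments under an intervention that is never performed. Every ACE can therefore be estimated at the parametric rate, even if the mechanisms are merely measurable. For small error $\varepsilon$, the optimal worst-case cost has order $\kappa/\varepsilon^2$, where $\kappa$ is the value of a semidefinite program in the noise correlation matrix. This matrix need not be known. For $n$ treatments with bounded degree and well-conditioned noise, the cost falls to $\varepsilon^{-2}+n$ up to logarithmic factors, and both terms are necessary.

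## 1 Introduction

A system with $n$ treatments has $2^n$ possible intervention targets, and an experimenter can implement only a few of them. For confounded ANMs, Elahi et al. (2024) showed that a few suffice. Their *core interventions* are passive observation, the joint intervention on all treatments, and, for each treatment, an intervention that fixes its parents and leaves it free. These determine every ACE.

That result counts targets. For continuous treatments, however, one target stands for infinitely many distributions, one for each dose. A finite sample cannot recover an arbitrary mechanism, and a small error in one mechanism can be amplified without limit by the next. One might expect that estimation needs smoothness and suffers from the curse of dimensionality.

Neither is true when doses can be chosen adaptively. The error made in evaluating a mechanism is itself Gaussian, so it can serve as part of the noise we want to simulate. Our contributions are as follows.

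- We emulate any intervention exactly from the core interventions. The worst-case number of units per draw is, up to rounding, an explicit quantity $\kappa$ (Theorems 1 and 3).
- With unknown noise covariance, we estimate any ACE from $O(\kappa(\varepsilon^{-2}+n\log^2 2\kappa))$ units (Theorem 2). The term $\kappa/\varepsilon^2$ is necessary for every covariance. With singular noise, an identified ACE may have no finite sample complexity (Theorem 3). On complete graphs, no polynomial-size family of targets improves the worst-case leading term by more than a logarithm (Theorem 4).
- For bounded degree and bounded condition number, $O(\varepsilon^{-2}+n\log^2 n)$ units suffice (Theorem 5). Almost linearly many adaptive rounds are necessary, whatever the budget (Theorem 6).

## 2 Related Work

Saengkyongam and Silva (2020) identify joint effects in Gaussian-confounded ANMs from single-variable interventions, and Jeunen et al. (2022) study the converse problem. Elahi et al. (2024) allow an arbitrary acyclic graph among the treatments. Kekić et al. (2025) replace Gaussianity by an additive outcome mechanism. These papers prove identifiability and evaluate estimators empirically. We know of no earlier sample complexity bound for this model with unrestricted mechanisms.

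For discrete causal networks, finite-sample guarantees are given by Acharya et al. (2018), who also use covering interventions, and by Bhattacharyya et al. (2020). They require bounded in-degree and bounded confounded components. Here all variables may lie in one confounded component. Jung et al. (2023) obtain parametric rates for nonparametrically identifiable effects, provided nuisance functions can be learned fast enough. Rubenstein et al. (2017) learn mechanisms actively under Gaussian process priors. Our procedures never fit a mechanism.

We borrow several ideas. Adding Gaussian noise to complete a given error to a desired covariance underlies the comparison of normal experiments (Hansen and Torgersen, 1974). It is also used in lattice sampling (Peikert, 2010) and stochastic-gradient Monte Carlo (Chen et al., 2014). Removing bias by combining sample sizes is the generalized jackknife, which Koltchinskii (2022) analyzes for covariance functionals that are smooth in operator norm. The derivatives of our functional can grow with the dimension in that norm, so we give a separate argument. Theorem 6 is a pointer-chasing argument in the spirit of Nisan and Wigderson (1993).

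## 3 Background

The treatments are indexed by $[n]$ in a topological order of a known directed acyclic graph (DAG) $G$. Any acyclic supergraph of the true graph will do. The model is
$$X_i=f_i(X_{Pa(i)})+U_i,\qquad Y=f_Y(\mathbf X)+U_Y .$$
The mechanisms are unknown Borel functions. The noise is jointly Gaussian, and we absorb its mean into the mechanisms. Let $\sigma_i^2=\operatorname{Var}U_i>0$. To fix the scale of the outcome, assume $|f_Y|\le1$ and $\operatorname{Var}U_Y\le1$.

The query is $\tau=\mathbb E[Y\mid do(X_W=w)]$. Put $T=[n]\setminus W$ and $q=|T|\ge1$. Let $\Sigma$ and $R$ be the covariance and correlation matrices of $U_T$. Write $x(u)$ for the treatment vector produced under $do(X_W=w)$ by noise $U_T=u$, and put $g(u)=f_Y(x(u))$. Then $\tau=\mathbb E g(U_T)$.

A *design* $\mathcal I$ is a family of subsets of $[n]$, called targets. To run a *unit*, the experimenter picks $S\in\mathcal I$ and a dose $s\in\mathbb R^S$, and observes $(\mathbf X,Y)$ under $do(X_S=s)$ with fresh noise. The design is fixed before the query. The choice of $S$ and $s$ may depend on the query and on earlier units.

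**Definition 1.** A target $S$ *covers* $i$ if $Pa(i)\subseteq S$ and $i\notin S$. A design is *covering* if it contains $\emptyset$ and $[n]$ and covers every treatment.

The core interventions form a covering design. So does the *leave-one-out design* $\{\emptyset,[n]\}\cup\{[n]\setminus\{i\}:i\in[n]\}$.

**Definition 2.** A procedure *$\varepsilon$-estimates $\tau$ with $N$ units* if, in every model considered, with probability at least $0.9$ it stops within $N$ units and returns a value within $\varepsilon$ of $\tau$.

Throughout, $0<\varepsilon\le1$, and $c,C$ are positive absolute constants that may change from line to line.

## 4 Estimability of Causal Effects for Additive Noise Models

Identification alone gives no bound on the sample size. Consider the following two models, where $U_1,U_2,U_Y$ are independent standard normals and $U_3=U_2$.

| $\mathcal M_1$ | $\mathcal M_2$ |
|---|---|
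| $X_1=U_1,\quad X_2=U_2$ | $X_1=U_1,\quad X_2=U_2$ |
| $X_3=U_3$ | $X_3=\delta\,\mathbf 1\{X_1=0\}+U_3$ |
| $Y=\sin((X_3-X_2)/\delta)+U_Y$ | $Y=\sin((X_3-X_2)/\delta)+U_Y$ |

The effect of $do(X_1=0)$ is $0$ in one model and $\sin 1$ in the other. The leave-one-out design separates them only through a mean shift of size $\delta$, which can be arbitrarily small. The next quantity measures how close the noise is to this degeneracy.

**Definition 3.** The *replication number* of $\Sigma$ is
$$\kappa=\min\Big\{\sum_{i\in T}k_i:\ k_i>0,\ \operatorname{diag}(\sigma_i^2/k_i)\preceq\Sigma\Big\},$$
where the $k_i$ are real. If $\Sigma$ is singular, $\kappa=\infty$.

The constraint is equivalent to $\operatorname{diag}(k)\succeq R^{-1}$. Taking traces for the lower bound and a constant $k$ for the upper bound gives
$$\max\{q,\,1/\lambda_{\min}(R)\}\le\kappa\le q/\lambda_{\min}(R).$$

### 4.1 Core Interventions for Emulation

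> **Algorithm 1.** Input: positive integers $(k_i)_{i\in T}$ and a matrix $\Gamma\succeq0$.
> 1. Generate $\eta\sim\mathcal N(0,\Gamma)$ and set $x_W=w$.
> 2. For $i\in T$ in increasing order, run $k_i$ units on a target covering $i$, with the parents dosed at $x_{Pa(i)}$. Set $x_i$ to the average observed $X_i$ plus $\eta_i$.
> 3. Run one unit under $do(\mathbf X=x)$. Return $x$ and the observed $Y$.

**Theorem 1 (Exact emulation).** *Let the design be covering and let $\Sigma\succ0$ be known. For suitable $k$ and $\Gamma$, step 2 uses fewer than $\kappa+q$ units, and $x$ has exactly the law of $\mathbf X$ under $do(X_W=w)$. The returned $Y$ has mean $\tau$ and variance at most $2$.*

The averaging errors have covariance $B=\operatorname{diag}(\sigma_i^2/k_i)$, and we take $\Gamma=\Sigma-B$. The errors need not tend to zero. They need only satisfy $B\preceq\Sigma$. Full proofs of all results are in the supplementary material.

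**Theorem 2 (Unknown noise).** *There is a procedure that is given only $G$, a covering design, the query and $\varepsilon$, and that $\varepsilon$-estimates $\tau$ with*
$$C\kappa\big(\varepsilon^{-2}+q\log^2(2\kappa)\big)$$
*units whenever $\Sigma\succ0$.*

Learning the noise law to total variation error $\varepsilon$ would take order $q^2/\varepsilon^2$ noise vectors. We instead run the emulation with crude covariance estimates of several sample sizes and cancel their biases.

The leading term of Theorem 2 is optimal for every covariance.

**Theorem 3 (Necessity of $\kappa$).** *Fix any $q\times q$ covariance $\Sigma$ with positive diagonal, known to the experimenter. Let $n=q+1$, let treatment $1$ be a parent of all the others, and use the leave-one-out design. Consider the query $do(X_1=0)$ and the models with bounded $C^\infty$ mechanisms.*

*(a) If $\Sigma\succ0$, any procedure that returns an exact draw of $\mathbf X$ in all these models uses at least $\kappa$ units in expectation in one of them.*

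*(b) For $\varepsilon\le1/10$, $\varepsilon$-estimating $\tau$ requires at least $c\kappa/\varepsilon^2$ units. In particular, no finite number suffices if $\Sigma$ is singular.*

Another design may serve a particular query better, for instance by containing $W$. No small design serves all queries much better.

**Theorem 4 (Arbitrary designs).** *Let $G$ be complete, let $8\mid n$, and let $1\le|\mathcal I|<2^{n/8}$. For each $\lambda\in(0,1]$ there are a query and a known noise law with $\lambda_{\min}(R)\ge\lambda$ such that, for $\varepsilon\le1/10$, $\varepsilon$-estimating $\tau$ over bounded $C^\infty$ mechanisms requires at least*
$$\frac{c\,n}{\lambda\,\varepsilon^2\log(2|\mathcal I|)}$$
*units.*

### 4.2 A Pipelined Algorithm for Sparse Graphs

In a sparse graph, one unit can evaluate many mechanisms, each on behalf of a different run of Algorithm 1. Degrees below refer to the graph on the treatments. The outcome may still depend on all of them, and $\Sigma$ may be dense.

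**Theorem 5 (Bounded degree).** *Let $G$ have maximum degree at most $d$, where $d\ge1$, and let $K\ge\lambda_{\max}(R)/\lambda_{\min}(R)$ be known. There is a covering design with at most $d^2+3$ targets, depending only on $G$, with which $\tau$ can be $\varepsilon$-estimated from*
$$C d^2K\big(\varepsilon^{-2}+q\log^2(2q)\big)$$
*units. For an arbitrary covering design, the same holds with $|\mathcal I|\,d^2$ in place of $d^2$.*

For fixed $d,K$ and small $\varepsilon$, an unavailable intervention thus costs only a constant factor more than performing it. The last sentence of the theorem applies, with high probability, to the randomized poly-logarithmic design of Elahi et al. once the joint intervention is added.

**Theorem 6 (Necessity of adaptivity).** *For every even $n$ there is a DAG of maximum degree at most $4$ with the following property, even under independent standard noise. For every nonempty design there is a query such that any procedure that $\tfrac12$-estimates $\tau$ with a finite budget needs more than*
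$$\frac{n}{2\log_2(n|\mathcal I|)}$$
*rounds, and hence more than that many units. A round is a batch of units whose targets and doses are chosen before any of them is observed.*

Estimating a constant $f_Y$ already takes order $\varepsilon^{-2}$ units. So for fixed $d\ge4$ and $K$, Theorem 5 is optimal up to logarithmic factors among designs of polynomial size.

## 5 Conclusion

With adaptive doses and nonsingular noise, the interventions that identify all ACEs also estimate each of them at the parametric rate. The worst-case price is set by the noise correlations, and the regularity of the mechanisms plays no role. We have not shown that the additive term in Theorem 2 is needed, or that the dependence on $d$ and $K$ in Theorem 5 is optimal.

## A Supplementary Material

### A.1 Standard Tools

For matrices, $\|\cdot\|$ is the operator norm, $\|\cdot\|_F$ is the Frobenius norm, and $\operatorname{Diag}$ deletes the off-diagonal entries.

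**Sample covariances.** If $\zeta$ is a $q\times m$ standard Gaussian matrix, $j\ge1$ and $q+j\le m$, then
$$\big(\mathbb E\|\zeta\zeta^\top/m-I\|^j\big)^{1/j}\le C\sqrt{(q+j)/m}.\tag{1}$$
This follows by integrating the tail bound of Vershynin (2018, Theorem 4.6.1).

**Gaussian Poincaré inequality.** If $\xi\sim\mathcal N(0,V)$ and $h$ is bounded and locally Lipschitz, then $\operatorname{Var}h(\xi)\le\mathbb E[\nabla h^\top V\nabla h]$.

**Markov's polynomial inequality.** If $\deg h\le p$, then $\sup_{[0,1]}|h'|\le2p^2\sup_{[0,1]}|h|$.

**Nesterov's theorem (1998).** For $A\succeq0$,
$$\max_{s\in\{\pm1\}^q}s^\top As\ge\tfrac2\pi\max\{\operatorname{tr}(AZ):Z\succeq0,\ Z_{ii}=1\}.$$
For $A=R^{-1}$, the maximum on the right equals $\kappa$ by semidefinite duality.

**Chain rule.** For an adaptive procedure with a stopping rule, the Kullback–Leibler (KL) divergence between its transcripts in two models is the expected sum, under the first model, of the divergences of the units it runs.

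### A.2 Proof of Theorem 1

Round up an optimal vector in Definition 3. Then $\sum k_i<\kappa+q$ and $B=\operatorname{diag}(\sigma_i^2/k_i)\preceq\Sigma$. Take $\Gamma=\Sigma-B$.

Let $\xi_i$ be the average of $U_i$ over the units used for $i$. Whatever the doses are,
$$x_i=f_i(x_{Pa(i)})+\xi_i+\eta_i .$$
Hence $x=x(\xi+\eta)$. Different treatments use different units, so $\xi\sim\mathcal N(0,B)$, independently of $\eta$. Therefore $\xi+\eta\sim\mathcal N(0,\Sigma)$. The last unit returns $g(\xi+\eta)$ plus an independent copy of $U_Y$. ∎

### A.3 Proof of Theorems 2 and 5

Both theorems follow from one lemma. A *sweep with covariance $B$* is an operation that accepts an arbitrary input $z_i\in\mathbb R^{Pa(i)}$ for each $i\in T$ and returns $(f_i(z_i)+\xi_i)_{i\in T}$. Here $\xi\sim\mathcal N(0,B)$ is independent of the past.

**Lemma 1.** *Suppose sweeps are available with $B\preceq D\preceq\Sigma/2$ for some diagonal $D\succ0$. None of these matrices need be known. Then $\tau$ can be estimated within $\varepsilon$, with probability at least $0.95$, from $C(\varepsilon^{-2}+q\log^2 2q)$ sweeps and at most as many units on the targets $\emptyset$ and $[n]$.*

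*Proof.* Set
$$p=\lceil\log_2(C_1q/\varepsilon)\rceil,\qquad m_0=C_2(q+p^2),\qquad M=\lceil C_3(\varepsilon^{-2}+p^2m_0)\rceil .$$
The integers $C_2,C_3,C_1\ge4$ are large absolute constants, chosen in that order. Treating the cases $1/\varepsilon\le q$ and $1/\varepsilon>q$ separately shows that $M=O(\varepsilon^{-2}+q\log^2 2q)$. Put $B_0=\operatorname{Diag}B$, so that $B_0\preceq D$.

**Step 1: Calibration.** Take an observational unit $\mathbf X$ and five sweeps with inputs $z_i=X_{Pa(i)}$. Call their outputs $y^1,\dots,y^5$. The vectors
$$Z=X_T-y^1,\qquad Q=(y^2-y^3)/\sqrt2,\qquad Q'=(y^4-y^5)/\sqrt2$$
are independent centered Gaussians with covariances $\Sigma+B$, $B$ and $B$. So the *calibration matrix*
$$ZZ^\top-QQ^\top-\operatorname{Diag}(Q'Q'^\top)$$
has mean $\Sigma-B_0$. Let $\Gamma_m$ be the average of $m\ge m_0$ independent copies, and put
$$H_m=\Sigma^{-1/2}(\Gamma_m+B_0-\Sigma)\Sigma^{-1/2}.$$
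Call $\Gamma_m$ *good* if $\|H_m\|\le1/4$. In that case $\Gamma_m\succeq\Sigma/4\succeq D/2$.

For independent $q\times m$ standard Gaussian matrices $\zeta_r$, we can write
$$H_m=\sum_{r=1}^3\Lambda_r(\zeta_r\zeta_r^\top/m-I),\tag{2}$$
where each linear map $\Lambda_r$ has norm at most $3/2$ for both matrix norms. Indeed, the first two maps are $A\mapsto\pm LAL^\top$, with $L=\Sigma^{-1/2}(\Sigma+B)^{1/2}$ and $L=\Sigma^{-1/2}B^{1/2}$. The third is $A\mapsto-L_1\operatorname{Diag}(L_2AL_2^\top)L_1^\top$, with the contractions $L_1=\Sigma^{-1/2}D^{1/2}$ and $L_2=D^{-1/2}B^{1/2}$.

Let $J=q+p$. For large $C_2$, (1) and (2) give
$$\mathbb E\|H_m\|^J\le32^{-J},\qquad \mathbb P(\Gamma_m\text{ is not good})\le8^{-J}.\tag{3}$$

**Step 2: Expanding the emulated mean.** Put $\tilde g(z)=g(\Sigma^{1/2}z)$. For symmetric $H$ with $\|H\|<1$, let $\Phi(H)$ be the mean of $\tilde g$ under $\mathcal N(0,I+H)$. Then $\Phi(0)=\tau$.

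Let $\gamma=\mathcal N(0,I)$. Let $\mathcal H$ be the linear map sending each monomial $t^\alpha$ to the Hermite polynomial $He_\alpha$. These polynomials are orthogonal in $L^2(\gamma)$, with squared norms $\alpha!$. The inverse of $\mathcal H$ is
$$P\mapsto\int P(z)\,e^{t^\top z-|t|^2/2}\,d\gamma(z),$$
so $\mathcal H$ commutes with rotations.

The density of $\mathcal N(0,I+H)$ with respect to $\gamma$ lies in $L^2(\gamma)$, and this transform sends it to $e^{t^\top Ht/2}$. Consequently
$$\Phi(H)=\sum_{j\ge0}\Phi_j(H),\qquad\Phi_j(H)=\Big\langle\tilde g,\ \mathcal H\big[(t^\top Ht/2)^j/j!\big]\Big\rangle_{L^2(\gamma)}.$$
Each $\Phi_j$ is a homogeneous polynomial of degree $j$, defined for all symmetric $H$. If $H$ has eigenvalues $h_i$, the second entry of the inner product has squared norm
$$\sum_{|\beta|=j}\prod_i\binom{2\beta_i}{\beta_i}4^{-\beta_i}h_i^{2\beta_i}\le\binom{q+j}{j}\|H\|^{2j}.$$
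Since $|\tilde g|\le1$,
$$|\Phi_j(H)|\le\binom{q+j}{j}^{1/2}\|H\|^j.\tag{4}$$

Let $\bar\Phi$ be $\Phi$ composed with the Frobenius projection onto the convex set $\{\|H\|\le1/4\}$. Then $|\bar\Phi|\le1$.

**Step 3: The bias is almost a polynomial in $1/m$.** We first truncate the series at $J$, using (4) and $\binom{q+j}{j}\le2^{q+j}$.

- If $\|H\|\le1/4$, then $|\bar\Phi(H)-\sum_{j\le J}\Phi_j(H)|\le\sum_{j>J}2^{-j}=2^{-J}$.
- If $\|H\|>1/4$, the same difference is at most $(J+2)(8\|H\|)^J$. At $H=H_m$, this bound has mean at most $2^{-J}$, by (3).

Next consider $p<j\le J$. The quantity $\Phi_j(H)$ is a linear functional of the polynomial $t\mapsto(t^\top Ht)^j$. So $\mathbb E\Phi_j(H_m)$ depends only on the laws of the scalars $t^\top H_mt$, one $t$ at a time.

Those laws do not change if we replace the sample covariances of $Z$ and $Q$ by $\chi_1(\Sigma+B)$ and $\chi_2B$, where $\chi_1,\chi_2$ are fresh independent $\chi^2_m/m$ variables. The resulting matrix is
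$$H^*=\Sigma^{-1/2}\Big[(\chi_1-1)(\Sigma+B)-(\chi_2-1)B-\operatorname{diag}\big((\chi_i'-1)B_{ii}\big)\Big]\Sigma^{-1/2},$$
where each $\chi_i'$ also has law $\chi_m^2/m$.

The norm of $H^*$ is at most three times the largest of these $q+2$ deviations from $1$. Apply (1) in dimension one and use $q\le2^j$. This gives $\mathbb E\|H^*\|^j\le(C\sqrt{j/m})^j$. By (4) and $\binom{q+j}{j}\le(e(q+j)/j)^j$, for large $C_2$,
$$|\mathbb E\Phi_j(H_m)|=|\mathbb E\Phi_j(H^*)|\le\big(C\sqrt{(q+j)/m}\big)^j\le2^{-j}.$$

Finally, let $1\le j\le p$. The matrix $H_m$ is an average of $m$ independent, identically distributed centered matrices. Expand $\Phi_j(H_m)$ multilinearly. Every term in which some index occurs exactly once has mean zero. So $\mathbb E\Phi_j(H_m)$ is a fixed linear combination of the numbers $m(m-1)\cdots(m-r+1)/m^j$ with $1\le r\le j/2$.

Thus there is one polynomial $h$, with $\deg h\le p$ and $h(0)=\tau$, such that
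$$|\mathbb E\bar\Phi(H_m)-h(1/m)|\le2^{1-p}\qquad\text{for all }m\ge m_0.\tag{5}$$

**Step 4: Variance of the calibration.** On $\{\|H\|\le1/4\}$, the derivative of $\Phi$ in a direction $A$ is the mean of $\tilde g$ times the Gaussian score. That score has variance
$$\tfrac12\|(I+H)^{-1/2}A(I+H)^{-1/2}\|_F^2\le\|A\|_F^2 .$$
So $\bar\Phi$ is $1$-Lipschitz in Frobenius norm. By (2), the gradient of $\bar\Phi(H_m)$ with respect to $\zeta_r$ has norm at most $3\|\zeta_r\|/m$. By (1), $\mathbb E\|\zeta_r\|^2\le Cm$. The Poincaré inequality gives
$$\operatorname{Var}\bar\Phi(H_m)\le C/m.\tag{6}$$

**Step 5: Extrapolation weights.** Consider the nodes $m_0/m$ for integers $m_0\le m\le4p^2m_0$. Every point of $[0,1]$ lies within $1/(4p^2)$ of a node. By Markov's polynomial inequality, a polynomial of degree at most $p$ is therefore bounded on $[0,1]$ by twice its largest absolute value at a node.

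By Hahn–Banach there are weights $c_m$, computable by linear programming, such that
$$\sum_m|c_m|\le2,\qquad\sum_mc_m\,P(1/m)=P(0)\quad\text{whenever }\deg P\le p.\tag{7}$$

**Step 6: The estimator.** Collect $M$ calibration matrices. For each $m$ in Step 5, form $\lfloor M/m\rfloor$ disjoint blocks of size $m$ from this same collection.

Independently for $a=1,\dots,M$, choose $m$ with probability $|c_m|/\|c\|_1$, and then choose a uniform block of that size. Let $\Gamma^a$ be the block average, $H^a$ the corresponding matrix from Step 1, and $s_a=\|c\|_1\operatorname{sign}c_m$. Abort if some $\Gamma^a$ is not positive semidefinite.

Run $M$ copies of Algorithm 1. Copy $a$ uses $\eta^a\sim\mathcal N(0,\Gamma^a)$. In place of averaging, it evaluates the mechanism of the $l$-th treatment of $T$ in sweep number $a+l-1$. The required parent values are available by then, and each sweep receives at most one request per treatment. Unused inputs are set to zero. This takes $M+q-1$ sweeps. With $Y_a$ the outcome of copy $a$, return
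$$\hat\tau=\frac1M\sum_as_aY_a .$$

**Step 7: The error.** We have $M\le C4^p$ with $C$ independent of $C_1$. By (3), all $\Gamma^a$ are good except with probability $M8^{-J}\le C2^{-p}$. This is at most $0.01$ for large $C_1$.

Put $\tau_1=M^{-1}\sum_as_a\bar\Phi(H^a)$. Let $\tau_2$ be its conditional mean given the calibration matrices. Thus $\tau_2$ is the sum over $m$ of $c_m$ times the average of $\bar\Phi$ over the blocks of size $m$. Then
$$|\mathbb E\tau_2-\tau|\le2^{2-p}\le\varepsilon/4,\qquad\operatorname{Var}\tau_2\le C/M,\qquad\mathbb E(\tau_1-\tau_2)^2\le4/M.$$
The first bound follows from (5) and (7), the second from (6) and Minkowski's inequality, and the third from conditional independence.

Now condition on the calibration and on the chosen blocks, all good. Let $\xi^a$ collect the sweep errors used by copy $a$. They come from distinct sweeps, so $\xi^a\sim\mathcal N(0,B_0)$. As in A.2, $Y_a$ is $g(\eta^a+\xi^a)$ plus fresh outcome noise. Its mean is therefore $\Phi(H^a)$, and the conditional mean of $\hat\tau$ is $\tau_1$.

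Different copies may share sweeps. However, no coordinate of a sweep is used twice, and $B\preceq D$ with $D$ diagonal. Hence $(\xi^1,\dots,\xi^M)$ has covariance at most $I_M\otimes D$.

Given these errors, the $Y_a$ are independent, with variances at most $2$ and means $\phi_a(\xi^a)$, where $\phi_a(z)=\mathbb Eg(\eta^a+z)$. For a standard Gaussian vector $\zeta$,
$$(\Gamma^a)^{1/2}\nabla\phi_a(z)=\mathbb E\big[\zeta\,g\big((\Gamma^a)^{1/2}\zeta+z\big)\big],$$
which has norm at most $1$. Since $D\preceq2\Gamma^a$ and $|s_a|\le2$, the Poincaré inequality gives $\operatorname{Var}\sum_as_a\phi_a(\xi^a)\le8M$. So the conditional variance of $\hat\tau$ is at most $16/M$.

For large $C_3$, Chebyshev's inequality bounds each of $|\hat\tau-\tau_1|$, $|\tau_1-\tau_2|$ and $|\tau_2-\mathbb E\tau_2|$ by $\varepsilon/4$, with failure probability at most $0.01$ each. ∎

#### A.3.1 Proof of Theorem 2

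Running $k_i$ separate units for each $i\in T$ is a sweep with $B=\operatorname{diag}(\sigma_i^2/k_i)$. By Lemma 1 with $D=B$, it suffices to find integers $k_i$ with $B\preceq\Sigma/2$ and $\sum k_i\le C\kappa$.

Start from $k_i=1$. At stage $t=1,2,\dots$, collect $C(q+t)$ copies of the vectors $Z,Q$ from Step 1. Let $\hat V$ be the sample covariance of $Z$, and $\hat B$ the diagonal part of that of $Q$. By (1) with $j=t+6$, the bounds
$$\tfrac12(\Sigma+B)\preceq\hat V\preceq2(\Sigma+B),\qquad\tfrac12B\preceq\hat B\preceq2B$$
fail with conditional probability at most $2^{-t-5}$. So they hold at all stages with probability at least $0.95$. Assume they do.

Stop if $12\hat B\preceq\hat V$. Stopping implies $B\preceq\Sigma/2$, and it is guaranteed once $B\preceq\Sigma/47$.

Otherwise put $\hat\sigma_i^2=k_i\hat B_{ii}$, and minimize $\sum k_i'$ subject to
$$\operatorname{diag}(\hat\sigma_i^2/k_i')\preceq\hat V/400 .$$
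Round up to obtain the next vector $k$. The optimal vector of Definition 3, multiplied by $1600$, is feasible. So the new vector has sum at most $1600\kappa+q\le1601\kappa$.

The new error covariance satisfies $B'\preceq(\Sigma+B)/100$. Initially $B\preceq\Sigma/\lambda_{\min}(R)\preceq\kappa\Sigma$. At stage $t$, therefore,
$$B\preceq\big(1/99+100^{1-t}\kappa\big)\Sigma .$$
We stop after $O(\log2\kappa)$ stages, having used $O(\kappa q\log^2 2\kappa)$ units. Apply Lemma 1 to fresh units, and recall that $q\le\kappa$. ∎

#### A.3.2 Proof of Theorem 5

Color the treatments greedily with $d^2+1$ colors so that vertices within distance two in the skeleton receive different colors. Take as targets $\emptyset$, $[n]$ and the complements of the color classes. Each class is covered by one target, and no two of its members share a parent.

For an arbitrary covering design, assign a covering target to each treatment. Refine this partition by a coloring in which treatments sharing a parent differ. This needs at most $d(d-1)+1\le d^2$ colors. We get at most $|\mathcal I|d^2$ classes with the same two properties.

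One unit can now evaluate all mechanisms of a class at unrelated inputs. Averaging $k=\lceil2K\rceil$ units per class gives a sweep. Its covariance $B$ is block diagonal, and its blocks are principal submatrices of $\Sigma/k$. Hence
$$B\preceq\frac{\lambda_{\max}(R)}{k}\operatorname{diag}(\sigma_i^2)\preceq\Sigma/2,$$
and Lemma 1 applies. ∎

### A.4 Proof of Theorems 3 and 4

Take $w=0$. Let $U_Y$ and the coordinates of $U_W$ be independent standard normals, independent of $U_T$. Fix a $C^\infty$ function $\psi:\mathbb R\to[0,1]$ supported on $[-1,1]$ with $\psi(0)=1$.

In the model $\mathcal M_0$, all treatment mechanisms vanish. For $\theta\in\mathbb R^T$ and $\rho>0$, the model $\mathcal M_\theta$ differs only in having
$$f_i=\theta_i\prod_{j\in W\cap Pa(i)}\psi(x_j/\rho),\qquad i\in T.$$
Under the query, $X_T$ is $\mathcal N(0,\Sigma)$ in $\mathcal M_0$ and $\mathcal N(\theta,\Sigma)$ in $\mathcal M_\theta$.

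For a target $S$, put $F=T\setminus S$ and $A=\{i\in F:W\cap Pa(i)\subseteq S\}$. In a unit on $S$, the law of $X_W$ and the law of $Y$ given $\mathbf X$ agree in the two models. Given $X_W$, the models differ by a shift $\Delta$ of $X_F$ with $|\Delta_i|\le|\theta_i|$. The shift vanishes outside $A$ unless a free coordinate of $X_W$ lies in $[-\rho,\rho]$. That event has probability at most $n\rho$.

**Lemma 2.** *Let $\varepsilon\le1/10$, $v^\top\Sigma v\le1$ and $v^\top\theta=4\varepsilon$. Suppose that for every target, and every nonzero $\Delta$ supported on $A$ with $|\Delta_i|\le|\theta_i|$, the matrix $\Sigma_{FF}$ is invertible and $\Delta^\top\Sigma_{FF}^{-1}\Delta\le\nu$. Then $\varepsilon$-estimating $\tau$ requires $N\ge2/\nu$.*

*Proof.* Take $f_Y(x)=\sin(v^\top x_T)$. The two effects are $0$ and $e^{-v^\top\Sigma v/2}\sin4\varepsilon>2\varepsilon$. So the transcripts, truncated at $N$ units, have total variation distance at least $0.8$.

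Consider an oracle that answers as $\mathcal M_\theta$ does, but sets $\Delta_i=0$ outside $A$. Its transcript is within $Nn\rho$ of that of $\mathcal M_\theta$ in total variation. The KL divergence from the transcript of $\mathcal M_0$ to that of the oracle is at most $N\nu/2$. Pinsker's inequality gives $0.8\le\sqrt{N\nu/4}+Nn\rho$. Let $\rho\to0$. ∎

#### A.4.1 Proof of Theorem 3

The target $[n]\setminus\{i\}$ with $i\in T$ has $F=A=\{i\}$. Every other target has $A=\emptyset$.

*(a)* Assume the expected number $\bar N$ of units in $\mathcal M_0$ is finite. Let $\bar k_i$ be the expected number run on $[n]\setminus\{i\}$. The chain rule and data processing give
$$\theta^\top\Sigma^{-1}\theta\le\sum_{i\in T}\bar k_i\,\theta_i^2/\sigma_i^2+C_{\theta,\Sigma}\,\rho\,\bar N .$$
The model $\mathcal M_0$ does not depend on $\rho$ or $\theta$. Letting $\rho\to0$ for each $\theta$ yields $\operatorname{diag}(\bar k_i/\sigma_i^2)\succeq\Sigma^{-1}$. Hence $\bar N\ge\sum\bar k_i\ge\kappa$.

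*(b)* Given a nonzero $v$ with $v^\top\Sigma v\le1$, put $a=4\varepsilon/\sum_i\sigma_i|v_i|$ and $\theta_i=a\sigma_i\operatorname{sign}v_i$. Lemma 2 applies with $\nu=a^2$, so
$$N\ge\frac{(\sum_i\sigma_i|v_i|)^2}{8\varepsilon^2}.$$
If $\Sigma$ is singular, take $v$ arbitrarily large in its kernel. Otherwise, let $s\in\{\pm1\}^T$ maximize $s^\top R^{-1}s$, and define $v$ by
$$\sigma_iv_i=(R^{-1}s)_i\big/\sqrt{s^\top R^{-1}s}.$$
Then $v^\top\Sigma v=1$ and $(\sum_i\sigma_i|v_i|)^2\ge s^\top R^{-1}s\ge2\kappa/\pi$, by Nesterov's theorem. ∎

#### A.4.2 Proof of Theorem 4

Let $q=n/2$, and group the treatments into the pairs $\{2l-1,2l\}$. From each pair choose one member $w_l$ for $W$, uniformly and independently. Call the other member $t_l$. Put $b=\lfloor\log_2|\mathcal I|\rfloor+1\le q/4$.

Call $l$ *active* for $S$ if $t_l\notin S$ and $w_h\in S$ for all $h<l$. Every member of $A$ has an active index.

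Suppose $S$ has more than $b$ active indices. At each of them except the last, $S$ contains exactly one member of the pair. So the first $b$ pairs split by $S$ precede the last active index, and $S$ contains their $W$-members. This has probability at most $2^{-b}$. By a union bound, we can fix $W$ so that every target has at most $b$ active indices.

Take
$$\Sigma=I-\frac{1-\lambda}{q}\mathbf 1\mathbf 1^\top,\qquad v=\frac{\mathbf 1}{\sqrt{q\lambda}},\qquad\theta_{t_l}=8\varepsilon\sqrt{\lambda/q}\ \mathbf 1\{l>q/2\}.$$
Then $\lambda_{\min}(R)\ge\lambda$, $v^\top\Sigma v=1$ and $v^\top\theta=4\varepsilon$.

A nonzero shift supported on $A$ requires an active index $l>q/2$. In that case every free $t_h$ with $h\le q/2$ has an active index as well. So $|F|\le q/2+b\le3q/4$, and $\Sigma_{FF}\succeq I/4$. The shift has at most $b$ nonzero coordinates. Lemma 2 therefore applies with $\nu=256\,b\lambda\varepsilon^2/q$. ∎

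### A.5 Proof of Theorem 6

Use the same $q=n/2$ pairs, and make both members of each pair parents of both members of the next. Say that $S$ *passes* pair $l$ if $w_l\in S$ and $t_l\notin S$. Put $b=\lfloor\log_2(q|\mathcal I|)\rfloor+1\le\log_2(n|\mathcal I|)$. Since $q|\mathcal I|2^{-b}<1$, a random choice shows that there is a $W$ for which no target passes $b$ consecutive pairs. The query is $do(X_W=0)$.

Draw $\pi_1,\dots,\pi_q$ independently and uniformly from $[0,L]$, together with an independent uniform sign $\omega$. Say that *gate $l$ is open* if $x_{w_l}=0$ and $|x_{t_l}-\pi_l|\le\sqrt L$. Gate $0$ is always open. Set
$$f_{w_l}=0,\qquad f_{t_l}=\pi_l\,\mathbf 1\{\text{gate }l-1\text{ is open}\},\qquad f_Y=\omega\,\mathbf 1\{\text{gate }q\text{ is open}\}.$$
Under the query, all gates are open whenever $\max_l|U_{t_l}|\le\sqrt L$. So $\omega\tau>1/2$ for large $L$, and an estimate within $1/2$ of $\tau$ reveals $\omega$.

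Suppose a procedure uses at most $N$ units and at most $q/b$ rounds. Answer its round $r$ with a truncated model, in which $f_Y=0$ and $f_{t_l}=0$ for $l>rb$. The resulting transcript is independent of $\omega$. The requests in round $r$ are independent of $\pi_l$ for every $l>(r-1)b$.

Now evaluate one such request in the true model, with the same noise, and let $l>(r-1)b$. Almost surely, gate $l$ can be open only if $w_l\in S$. Except with probability $4/\sqrt L$, neither the dose of $t_l$, if there is one, nor $U_{t_l}$ lies within $\sqrt L$ of $\pi_l$. Outside these events, gate $l$ can be open only if $S$ passes pair $l$ and gate $l-1$ is open.

An open gate $l\ge rb$ would thus force $S$ to pass $b$ consecutive pairs. So all those gates are closed, and the true answer equals the truncated answer.

The two transcripts therefore coincide except with probability $4Nq/\sqrt L$. The procedure recovers $\omega$ with probability at most $1/2+4Nq/\sqrt L$, which is below $0.9$ for large $L$. Hence more than $q/b$ rounds are needed. ∎
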